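# A SHORT PROOF OF WEAK CONTINUITY FOR RISK AVERSE STOCHASTIC BILEVEL PROGRAMS WITH QUADRATIC LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Claus proved that the mean risk objective of a stochastic bilevel program with a linearly constrained quadratic lower level is jointly continuous in the decision and the probability measure in two cases. In the first, the lower level is uniquely solvable. In the second, it is convex and solvable, its objective is fixed, and the leader's cost is bounded on one of its solution sets. Both results assume polynomial growth conditions, a measurable outcome that is almost surely continuous at the reference decision, and a locally uniformly integrating family of measures. This note gives a short common proof with the same exponents. The Lipschitz theory of parametric quadratic programs is replaced by one compactness argument: an optimal solution that is large compared with the data lies inside a half-line of optimal solutions.

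**Key words.** Stochastic bilevel programming, risk measures, weak convergence, quadratic programming

**AMS subject classifications.** 90C15, 90C20, 90C31

## 1. Introduction

In a stochastic bilevel program, a leader commits to a decision, a random parameter is revealed, and a follower responds by solving an optimization problem. The leader's cost is therefore a random variable, which a risk averse leader evaluates by a risk measure. Since the distribution of the parameter is rarely known exactly, one wants this evaluation to depend continuously on it.

For quadratic lower level problems and law-invariant, convex, nondecreasing risk measures on $L^p$, such continuity is the main result of Claus [6, Theorems 1 and 2]. The proof there rests on three substantial results. Two are Lipschitz theorems for the solutions of parametric quadratic programs, one for unique solutions and one for convex problems with a varying right-hand side. Theorems of this kind (see [11], [13] and the recent account [12]) draw on Hoffman's error bound [9] and Robinson's theory of polyhedral multifunctions [15]. The third is the continuity theorem of Claus, Krätschmer and Schultz [7], which is obtained through auxiliary topologies on spaces of measures. Later work on linear lower level problems [5] also starts from a Lipschitz estimate.

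The present note proves both theorems of [6], under the same or weaker assumptions, without quoting any of these results. The proofs in [6] use the Lipschitz estimates only to bound the growth of the leader's cost. Such a bound can be had without comparing the solutions of two different problems. It suffices to know that every optimal solution is close to a cone containing the directions of all half-lines of optimal solutions. This follows from a normalization argument that needs neither multipliers nor convexity of the objective, and it treats the two cases together. Apart from elementary analysis, the proof uses only three textbook facts from probability, which are stated in Section 3.

Normalizing a sequence and stepping back along its limit direction is a classical device. It goes back at least to the proof of the Frank–Wolfe theorem by Blum and Oettli [4] and underlies the retractive directions of Bertsekas and Tseng [1]. Here it is applied to problems with varying data, to obtain a bound that is linear in those data. The probabilistic step (Proposition 1) is the theorem of [7], and its proof condenses known ideas. Skorokhod's representation is used for risk functionals in [14], and the closing sandwich is the standard argument for the continuity of monotone convex functionals ([16], [2]; see also [8]). Applying the representation directly to the distribution of the parameter makes the auxiliary topologies unnecessary.

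Section 2 fixes the model, and Section 3 reduces continuity to a growth condition. This condition is verified in Section 4, and the two theorems are read off in Section 5. Section 6, which is not needed for their proof, discusses consequences and a counterexample to a corollary in [6].

## 2. Setting

Fix $A\in\mathbb R^{k\times m}$ and a symmetric matrix $D\in\mathbb R^{m\times m}$. For $(a,b)\in\mathbb R^m\times\mathbb R^k$, let

$$S(a,b):=\operatorname{argmin}_y\{y^\top Dy+a^\top y\mid Ay\le b\}.$$

This set is closed and may be empty. Norms on finite dimensional spaces are Euclidean.

The leader chooses $x$ from a nonempty set $X\subseteq\mathbb R^n$. After observing $z\in\mathbb R^s$, the follower chooses a point $y$ in

$$C(x,z):=S(j(x,z),h(x,z)),$$

where $j:\mathbb R^n\times\mathbb R^s\to\mathbb R^m$ and $h:\mathbb R^n\times\mathbb R^s\to\mathbb R^k$. The leader pays $c(x,z)+q(y)$, where $c$ and $q$ are real-valued. The optimistic and the pessimistic outcome are

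$$f_{\rm opt}(x,z):=c(x,z)+\inf_{y\in C(x,z)}q(y),\qquad f_{\rm pes}(x,z):=c(x,z)+\sup_{y\in C(x,z)}q(y).$$

Let $f$ be either one, regarded as a function on $X\times\mathbb R^s$, and let $D_f$ be its set of discontinuities. As in [6], $f$ is assumed throughout to be Borel measurable, so that its distribution is defined.

A function on $\mathbb R^n$ is called locally bounded if it is bounded along every convergent sequence. The upper level assumptions are:

- **(B1)** $|c(x,z)|\le\kappa(x)(\|z\|^{\gamma_c}+1)$ for all $(x,z)$, where $\gamma_c>0$ and $\kappa\ge 0$ is locally bounded;
- **(B2)** $|q(y)-q(y')|\le L_q\|y-y'\|^{\gamma_q}+C_q$ for all $y,y'$, where $\gamma_q,L_q,C_q>0$.

## 3. Mean risk objective functions

Let $(\Omega,\mathcal F,\mathbb P)$ be an atomless probability space, and let $U$ be a random variable on it that is uniformly distributed on $(0,1)$. Fix $p\in[1,\infty)$ and a convex, nondecreasing, law-invariant mapping $\rho:L^p(\Omega,\mathcal F,\mathbb P)\to\mathbb R$. If $x\in X$ and $f(x,\cdot)$ is $p$-integrable under a Borel probability measure $\mu$ on $\mathbb R^s$, put

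$$Q(x,\mu):=\rho(Y),$$

where $Y$ is any random variable on $\Omega$ with the law of $f(x,\cdot)$ under $\mu$. One such $Y$ is the quantile function of that law evaluated at $U$, which is the choice made in [6].

Sets of probability measures carry the topology of weak convergence, and $X\times\mathcal M$ carries the product topology. For $\theta>0$, a set $\mathcal M$ of Borel probability measures on $\mathbb R^s$ with finite moments of order $\theta$ is *locally uniformly $\|\cdot\|^\theta$-integrating* if, for each $\mu_0\in\mathcal M$ and $\varepsilon>0$, there are a neighborhood $\mathcal N$ of $\mu_0$ and $R>0$ with

$$\int_{\{\|z\|>R\}}\|z\|^\theta\,\mu(dz)\le\varepsilon\qquad\text{for all }\mu\in\mathcal N\cap\mathcal M. \tag{1}$$

This is the definition of [7]. It is implied by the one in [6], where $\mathcal N$ does not depend on $\varepsilon$.

The following facts will be used.

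- The topology of weak convergence is metrizable [3].
- *Skorokhod's theorem* [17]. If $\mu_l\to\mu_0$ weakly, there are Borel mappings $\zeta_l:(0,1)\to\mathbb R^s$, $l\ge0$, such that $\zeta_l$ has law $\mu_l$ under Lebesgue measure and $\zeta_l\to\zeta_0$ almost everywhere.
- *Vitali's theorem* [10]. If $Y_l\to Y_0$ almost surely and the variables $|Y_l|^p$ are uniformly integrable, then $Y_l\to Y_0$ in $L^p$.

**Proposition 1.** *Suppose that, for some $\gamma>0$ and some locally bounded $\eta$,*

$$|f(x,z)|\le\eta(x)\max\{1,\|z\|\}^{\gamma}\qquad\text{on }X\times\mathbb R^s. \tag{G}$$

*Let $\mathcal M$ be locally uniformly $\|\cdot\|^{\gamma p}$-integrating. Then $Q|_{X\times\mathcal M}$ is well defined, and it is continuous at every $(x_0,\mu_0)\in X\times\mathcal M$ with $(\delta_{x_0}\otimes\mu_0)(D_f)=0$.*

*Proof.* By (G), $f(x,\cdot)$ is $p$-integrable under every $\mu\in\mathcal M$. For continuity, it suffices to show that every sequence $(x_l,\mu_l)\to(x_0,\mu_0)$ in $X\times\mathcal M$ has a subsequence along which $Q(x_l,\mu_l)\to Q(x_0,\mu_0)$.

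Take $\zeta_l$ from Skorokhod's theorem, and set $Z_l:=\zeta_l(U)$ and $Y_l:=f(x_l,Z_l)$ for $l\ge0$. Then $Q(x_l,\mu_l)=\rho(Y_l)$. Since $(x_0,Z_0)\notin D_f$ almost surely, $Y_l\to Y_0$ almost surely.

Each neighborhood in (1) contains all but finitely many $\mu_l$, and the remaining ones have finite moments of order $\gamma p$. Thus the variables $\|Z_l\|^{\gamma p}$ are uniformly integrable. By (G) and $\sup_l\eta(x_l)<\infty$, so are the variables $|Y_l|^p$. Vitali's theorem allows us to pass to a subsequence with $\|Y_l-Y_0\|_{L^p}\le4^{-l}$.

Then $W:=\sum_{l\ge1}2^l|Y_l-Y_0|$ belongs to $L^p$, and monotonicity gives

$$\rho(Y_0-2^{-l}W)\le\rho(Y_l)\le\rho(Y_0+2^{-l}W).$$

The function $t\mapsto\rho(Y_0+tW)$ is finite and convex on $\mathbb R$, hence continuous. Both bounds therefore tend to $\rho(Y_0)$. ∎

## 4. Quadratic lower level problem and half-lines of solutions

No definiteness assumption on $D$ is made in this section.

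**Lemma 1.** *There is a constant $L>0$, depending only on $A$ and $D$, with the following property. If $v\in S(a,b)$ and $\|v\|>L(\|a\|+\|b\|)$, then there are $d\in\mathbb R^m$ and $\varepsilon>0$ such that*

$$d^\top v>0\qquad\text{and}\qquad v+td\in S(a,b)\ \text{ for all }t\ge-\varepsilon. \tag{2}$$

*Proof.* Otherwise, for every $l\in\mathbb N$ there is a point $v_l\in S(a_l,b_l)$ with $\|v_l\|>l(\|a_l\|+\|b_l\|)$ for which (2) cannot be satisfied. Since $S(\lambda a,\lambda b)=\lambda S(a,b)$ for $\lambda>0$, we may rescale so that $\|v_l\|=1$. Then $a_l\to0$ and $b_l\to0$. After passing to a subsequence, $v_l\to d$ and the set $I$ of constraints active at $v_l$ does not depend on $l$. Taking limits in the constraints gives

$$Ad\le0,\qquad (Ad)_i=0\ \text{ for }i\in I.$$

The constraints outside $I$ are strict at $v_l$. Hence there is $\varepsilon_l>0$ such that $v_l+td$ is feasible for the $l$-th problem for all $t\ge-\varepsilon_l$. Moving from $v_l$ to $v_l+td$ changes the objective of that problem by

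$$t\,(2Dv_l+a_l)^\top d+t^2\,d^\top Dd. \tag{3}$$

By optimality, this is nonnegative for $|t|\le\varepsilon_l$, so $(2Dv_l+a_l)^\top d=0$ for every $l$. Letting $l\to\infty$ in this equation yields $d^\top Dd=0$.

Thus (3) vanishes identically, and $v_l+td\in S(a_l,b_l)$ for all $t\ge-\varepsilon_l$. Since $d^\top v_l\to\|d\|^2=1$, condition (2) holds at $v_l$ for large $l$, a contradiction. ∎

Call $d$ a *direction* of a set if the set contains $\{v+td\mid t\ge0\}$ for some $v$. All cones are understood to contain $0$.

**Lemma 2.** *If a closed convex cone $K\subseteq\mathbb R^m$ contains every direction of $S(a,b)$, then*

$$\operatorname{dist}(y,K)\le L(\|a\|+\|b\|)\qquad\text{for all }y\in S(a,b).$$

*Proof.* The set $S(a,b)\cap(y-K)$ is closed and contains $y$, so it has an element $v$ of least norm. As $y-v\in K$, we have $\operatorname{dist}(y,K)\le\|v\|$.

Suppose that $\|v\|>L(\|a\|+\|b\|)$, and take $d$ from Lemma 1. Then $d\in K$. For small $t>0$, the point $v-td$ lies in $S(a,b)\cap(y-K)$, and it is shorter than $v$ because $d^\top v>0$. This contradicts the choice of $v$. ∎

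The growth condition now follows from two assumptions:

- **(K1)** the sets $C(x,z)$, $(x,z)\in X\times\mathbb R^s$, are nonempty, and all their directions lie in one closed convex cone $K$ on which $q$ is bounded;
- **(K2)** $\|j(x,z)\|+\|h(x,z)\|\le\sigma(x)(\|z\|^{\gamma_{j,h}}+1)$ for all $(x,z)$, where $\gamma_{j,h}>0$ and $\sigma\ge0$ is locally bounded.

**Proposition 2.** *Under* (B1), (B2), (K1) *and* (K2), *condition* (G) *holds with $\gamma=\max\{\gamma_{j,h}\gamma_q,\gamma_c\}$.*

*Proof.* Let $(x,z)\in X\times\mathbb R^s$ and $y\in C(x,z)$. By Lemma 2 and (K2), some $r\in K$ satisfies $\|y-r\|\le2L\sigma(x)\max\{1,\|z\|\}^{\gamma_{j,h}}$. Hence, by (B2),

$$|q(y)|\le\sup_K|q|+C_q+L_q(2L\sigma(x))^{\gamma_q}\max\{1,\|z\|\}^{\gamma_{j,h}\gamma_q}.$$

The right-hand side does not depend on $y$, so it also bounds $|f(x,z)-c(x,z)|$. Together with (B1), this gives (G) for the locally bounded function

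$$\eta:=2\kappa+\sup_K|q|+C_q+L_q(2L\sigma)^{\gamma_q}.\qquad∎$$

## 5. Unique solutions and right-hand side uncertainty

It remains to name the cone $K$ in each of the two cases. For the first, assume that

- **(U)** $C(x,z)$ is a singleton for every $(x,z)\in X\times\mathbb R^s$.

**Theorem 1.** *Assume* (B1), (B2), (U) *and* (K2). *Put $\gamma:=\max\{\gamma_{j,h}\gamma_q,\gamma_c\}$, and let $\mathcal M$ be locally uniformly $\|\cdot\|^{\gamma p}$-integrating. Then $Q|_{X\times\mathcal M}$ is continuous at every $(x_0,\mu_0)\in X\times\mathcal M$ with $(\delta_{x_0}\otimes\mu_0)(D_f)=0$.*

*Proof.* Condition (K1) holds with $K=\{0\}$. Apply Propositions 2 and 1. ∎

**Remark 1.** This contains [6, Theorem 1]. Condition (K2) is called (U2) there, and condition (U1) there requires unique solvability on the whole convex hull of $\{(j(x,z),h(x,z))\mid (x,z)\in X\times\mathbb R^s\}$, which implies (U).

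For the second case, let $D$ be positive semidefinite, let $j(x,z)=j$ be constant, and assume that

- **(H1)** $C(x,z)\ne\emptyset$ for every $(x,z)\in X\times\mathbb R^s$;
- **(H2)** $q$ is bounded on $C(\bar x,\bar z)$ for some $(\bar x,\bar z)\in X\times\mathbb R^s$;
- **(H3)** $\|h(x,z)\|\le\sigma(x)(\|z\|^{\gamma_h}+1)$ for all $(x,z)$, where $\gamma_h>0$ and $\sigma\ge0$ is locally bounded.

**Theorem 2.** *Let $D$ be positive semidefinite and $j$ constant, and assume* (B1), (B2) *and* (H1)–(H3). *Put $\gamma:=\max\{\gamma_h\gamma_q,\gamma_c\}$, and let $\mathcal M$ be locally uniformly $\|\cdot\|^{\gamma p}$-integrating. Then, in both the optimistic and the pessimistic model, $Q|_{X\times\mathcal M}$ is continuous at every $(x_0,\mu_0)\in X\times\mathcal M$ with $(\delta_{x_0}\otimes\mu_0)(D_f)=0$.*

*Proof.* Let

$$K:=\{r\in\mathbb R^m\mid Ar\le0,\ Dr=0,\ j^\top r=0\}.$$

Suppose that $v+td\in C(x,z)$ for all $t\ge0$. Feasibility gives $Ad\le0$. Since the objective is constant on this half-line, $d^\top Dd=0$ and $(2Dv+j)^\top d=0$. Semidefiniteness yields $Dd=0$, and then $j^\top d=0$. Thus $d\in K$.

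Next, fix $\bar y\in C(\bar x,\bar z)$. Adding $r\in K$ to $\bar y$ preserves feasibility and the objective value, so $\bar y+K\subseteq C(\bar x,\bar z)$. By (B2),

$$|q(r)|\le|q(\bar y+r)|+L_q\|\bar y\|^{\gamma_q}+C_q,$$

so (H2) shows that $q$ is bounded on $K$. With (H1), this proves (K1).

Finally, (K2) holds with $\gamma_{j,h}=\gamma_h$ and with $\sigma+\|j\|$ in place of $\sigma$. Apply Propositions 2 and 1. ∎

**Remark 2.** This contains [6, Theorem 2]. Condition (H3) is called (R3) there. In the optimistic model, conditions (O1) and (O2) of [6] say that $q$ attains its minimum on every $C(x,z)$ and is bounded above on one of these sets. They imply (H1) and (H2). The same holds for the pessimistic conditions (P1) and (P2), in which the inequalities are reversed.

**Remark 3.** The proof of Theorem 1 remains valid if the sets $C(x,z)$ are merely nonempty and bounded. It then covers lower level problems such as $\min_y\{zy\mid -1\le y\le1\}$, whose solution set jumps at $z=0$ and admits no Lipschitz estimate.

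## 6. Implications

In [6], the Lipschitz estimate also serves to show that $f$ is continuous when the data are. For unique solutions, Lemma 2 gives this as well.

**Corollary 1.** *If $c,q,j$ and $h$ are continuous in Theorem 1, then $D_f=\emptyset$ and $Q$ is continuous on $X\times\mathcal M$.*

*Proof.* Let $(x_l,z_l)\to(x_0,z_0)$ in $X\times\mathbb R^s$. For $l\ge0$, write $b_l:=h(x_l,z_l)$ and $C(x_l,z_l)=\{y_l\}$. It suffices to show that $y_l\to y_0$. By Lemma 2, the sequence $(y_l)$ is bounded.

Let $I$ be the set of constraints active at $y_0$. The system $(Au)_i\le(b_l-b_0)_i$, $i\in I$, is solved by $y_l-y_0$. Let $u_l$ be its unique solution of least norm, so that $u_l=0$ if $I$ is empty. Apply Lemma 2 to the rows of $A$ indexed by $I$, with the identity matrix in place of $D$, $a=0$ and $K=\{0\}$. This gives $u_l\to0$.

For large $l$, the point $y_0+u_l$ is therefore feasible for the $l$-th problem, and its objective value is at least that of $y_l$. Consequently, every cluster point of $(y_l)$ is feasible for the limit problem and no worse than $y_0$. By (U), it equals $y_0$. ∎

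**Remark 4.** The analogous statement for Theorem 2, given as [6, Corollary 2], fails without a further assumption. Take $n=s=1$, $m=2$, $X=\{0\}$, $c=0$, $D=0$, $j=0$, the constraints $y_1\le z$ and $-y_1\le-z$, and $q(y)=\cos(y_1y_2)$. Then $C(0,z)=\{z\}\times\mathbb R$. The data are continuous, (B2) holds with $C_q=2$, and $q$ is bounded and attains its minimum on each $C(0,z)$. Yet $f_{\rm opt}(0,0)=1$, while $f_{\rm opt}(0,z)=-1$ for $z\ne0$. For $\rho=\mathbb E$ and $\mathcal M=\{\delta_z\mid |z|\le1\}$, the function $Q$ is discontinuous at $(0,\delta_0)$. Theorem 2 is not affected, because $(\delta_0\otimes\delta_0)(D_f)=1$.

Stability follows in the usual way. For $\mu\in\mathcal M$, let $\varphi(\mu):=\inf_{x\in X}Q(x,\mu)$ and $\psi(\mu):=\operatorname{argmin}_{x\in X}Q(x,\mu)$.

**Corollary 2.** *Under the assumptions of Theorem 1 or Theorem 2, let $\mu_0\in\mathcal M$ satisfy $(\delta_x\otimes\mu_0)(D_f)=0$ for all $x\in X$. Then $\varphi$ is upper semicontinuous at $\mu_0$. If $X$ is compact, then $\varphi$ is continuous at $\mu_0$, and every open set $O\supseteq\psi(\mu_0)$ contains $\psi(\mu)$ for all $\mu\in\mathcal M$ near $\mu_0$.*

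*Proof.* The function $\varphi$ is an infimum of functions that are continuous at $\mu_0$, which gives the first claim.

Let $X$ be compact. Since $Q$ is continuous at every point of $X\times\{\mu_0\}$, the function $Q(\cdot,\mu_0)$ is continuous, and $Q(\cdot,\mu)\to Q(\cdot,\mu_0)$ uniformly on $X$ as $\mu\to\mu_0$. Hence $\varphi(\mu)\to\varphi(\mu_0)$. On the compact set $X\setminus O$, we have $Q(\cdot,\mu_0)\ge\varphi(\mu_0)+\varepsilon$ for some $\varepsilon>0$. By uniform convergence, this set contains no minimizer of $Q(\cdot,\mu)$ for $\mu$ near $\mu_0$. ∎
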